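# Stochastic MPC with Initial State Optimization: A Short Proof of Constraint Satisfaction under Central Convex Unimodal Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the closed-loop guarantee of Schlüter and Allgöwer (2022) for stochastic MPC with an interpolated initial state. For linear systems under i.i.d. additive central convex unimodal disturbances, this guarantee states that the closed-loop error, started at zero, lies in any convex symmetric set with at least the predicted probability. Our proof is an induction over time with even log-concave test functions. It treats one disturbance at a time and uses nothing about unimodality beyond its definition. The one geometric lemma it needs is classical and is proved in full from the lengths of intervals. Under the same assumptions, the argument also bounds the probability that a finite error trajectory stays in a convex symmetric tube.

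## 1. INTRODUCTION

Tube-based stochastic model predictive control (SMPC) plans a nominal trajectory and tightens its constraints to leave room for a random error. The tightening is computed from a linear prediction of this error. However, once the nominal state is re-initialized from measurements, the realized error no longer obeys the linear dynamics. It then has to be shown that the tightening remains valid in closed loop.

Hewing and Zeilinger (2018) prove this for a scheme that switches between the measured and the previously predicted state, assuming central convex unimodal disturbances and convex symmetric probabilistic reachable sets (PRS). Under the same assumptions, Schlüter and Allgöwer (2022, Thm. 4) and, independently, Köhler and Zeilinger (2022, Prop. 3) allow any initial state on the segment between the two. The latter proof is the simplest one we are aware of.

These three proofs follow a common plan. They compare predictions of the same error made at successive times, and for that they need the *sum of all remaining disturbances* to be unimodal. This is obtained from three quoted results: central convex unimodality is preserved by linear maps, it is preserved by convolution, and it implies monotone unimodality (Dharmadhikari and Jogdeo, 1976). The last of these rests in turn on the theorem of Anderson (1955).

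Our contribution is a proof of (Schlüter and Allgöwer, 2022, Thm. 4), at full strength, that needs neither these three results nor the intermediate predictions. We compare the closed-loop and the predicted error directly, using continuous test functions in place of sets. The step from one time to the next is then a linear and weakly closed condition on the distribution of a *single* disturbance. Thus, it only has to be checked for a uniform distribution. The separate stability result of that paper is not treated here.

The ingredients are classical. Comparing distributions on convex symmetric sets is the peakedness order of Birnbaum (1948) and Sherman (1955). Its preservation under symmetric unimodal noise, which is the idea behind our induction step, goes back to Sherman (1955) and Kanter (1977). For the use of log-concavity in such comparisons see Paouris and Pivovarov (2016). Propagating a class of test functions is a standard way to compare Markov chains (Müller and Stoyan, 2002). Lemma 3 is a special case of the theorem of Prékopa (1973), and we prove it by the well-known level-set argument, cf. Brascamp and Lieb (1976).

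Sections 2 and 3 recall the setting and the control scheme. The proof is given in Sec. 4 and compared with the earlier ones in Sec. 5.

*Notation:* A closed-loop quantity at time $k$ is written $x(k)$, and its $i$-step prediction made at that time $x_i(k)$. Probability and expectation are $\mathbb P$ and $\mathbb E$, and sets whose probability is taken are assumed measurable. The Lebesgue measure of $C$ is $|C|$, and $C$ is symmetric if $C=-C$. A convex body is a compact convex set with nonempty interior. We write $\mathcal A\ominus\mathcal B=\{a\mid a+\mathcal B\subseteq\mathcal A\}$. A function $F\ge0$ is log-concave if $F((1-\lambda)y_0+\lambda y_1)\ge F(y_0)^{1-\lambda}F(y_1)^\lambda$ for all $y_0,y_1$ and $\lambda\in(0,1)$.

## 2. PROBLEM SETUP

Consider the system

$$x(k+1)=Ax(k)+Bu(k)+w(k) \tag{1}$$

with a given $x(0)\in\mathbb R^{n_x}$, inputs $u(k)\in\mathbb R^{n_u}$, and i.i.d. disturbances $w(k)\sim\mathcal Q^w$. The controller has to ensure

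$$\mathbb P(x(k)\in\mathcal X)\ge p_x,\qquad \mathbb P(u(k)\in\mathcal U)\ge p_u \tag{2}$$

for given sets $\mathcal X$ and $\mathcal U$, with the conditioning specified in Cor. 5. The disturbances need not have a density, moments, or bounded support. We only require the following property (Dharmadhikari and Jogdeo, 1976).

**Definition 1.** (Central convex unimodality). A distribution on $\mathbb R^{n_x}$ is central convex unimodal if it is a weak limit of finite mixtures of uniform distributions on symmetric convex bodies.

For such a $\mathcal Q^w$ and any bounded continuous $h:\mathbb R^{n_x}\to\mathbb R$, we have

$$\int_C h(w)\,dw\ge0\ \text{ for all symmetric convex bodies } C\quad\Longrightarrow\quad\int h\,d\mathcal Q^w\ge0. \tag{3}$$

Indeed, the integral of $h$ is nonnegative under each of the mixtures, and these integrals converge to $\int h\,d\mathcal Q^w$ by the definition of weak convergence.

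### 2.1 Probabilistic reachable sets

Fix a feedback gain $K$, for instance the LQR gain, and let $A_K=A+BK$. The error $e(k)$ between the true and the nominal state is predicted by

$$e_{n+1}(k)=A_Ke_n(k)+w_n(k),\qquad e_0(k)=e(k), \tag{4}$$

where the $w_n(k)\sim\mathcal Q^w$ are i.i.d. and independent of the past. A set $\mathcal R$ is a PRS of level $p$ if the solution of (4) started at zero satisfies $\mathbb P(e_n(k)\in\mathcal R)\ge p$ for all $n\ge0$.

## 3. STOCHASTIC MPC

We recall the scheme of Schlüter and Allgöwer (2022). At time $k$, it computes nominal states $z_i(k)$ and inputs $v_i(k)$ and applies

$$u(k)=v_0(k)+Ke(k),\qquad e(k)=x(k)-z_0(k). \tag{5}$$

### 3.1 Constraint tightening

Let $\mathcal R_x\subseteq\mathbb R^{n_x}$ and $\mathcal R_u\subseteq\mathbb R^{n_u}$ be convex symmetric sets such that $\mathcal R_x$ and $\{e\mid Ke\in\mathcal R_u\}$ are PRS of level $p_x$ and $p_u$, respectively. This includes choosing $\mathcal R_u$ as the image of a convex symmetric PRS under $K$. The tightened sets are

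$$\mathcal Z=\mathcal X\ominus\mathcal R_x,\qquad\mathcal V=\mathcal U\ominus\mathcal R_u. \tag{6}$$

### 3.2 Stochastic MPC formulation

Let $\mathcal Z_F$ satisfy $A_K\mathcal Z_F\subseteq\mathcal Z_F\subseteq\mathcal Z$ and $K\mathcal Z_F\subseteq\mathcal V$. Starting from $z_1(-1)=x(0)$, the controller minimizes a cost over $v(k)$, $z(k)$, and $\xi(k)$ subject to

$$z_{i+1}(k)=Az_i(k)+Bv_i(k), \tag{7a}$$
$$z_i(k)\in\mathcal Z,\quad v_i(k)\in\mathcal V,\quad z_N(k)\in\mathcal Z_F, \tag{7b}$$
$$z_0(k)=(1-\xi(k))x(k)+\xi(k)z_1(k-1),\quad\xi(k)\in[0,1], \tag{7c}$$

for $i=0,\dots,N-1$. The cost plays no role below. The controller may select any feasible point, as a measurable function of $w(0),\dots,w(k-1)$.

By (1), (5), and (7a), we have $x(k+1)-z_1(k)=A_Ke(k)+w(k)$. Hence, (7c) yields

$$e(k+1)=\xi(k+1)\big(A_Ke(k)+w(k)\big). \tag{8}$$

Here $w(k)$ is independent of $e(k)$, whereas $\xi(k+1)$ generally depends on both.

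## 4. THEORETICAL GUARANTEES

We first repeat the usual shifting argument, which shows that the closed loop is well defined.

**Lemma 2.** If (7) is feasible at $k=0$, then it is feasible for all $k\ge0$.

*Proof.* Given a feasible point at time $k$, choose $\xi(k+1)=1$ and the inputs $v_1(k),\dots,v_{N-1}(k),Kz_N(k)$. The resulting states $z_1(k),\dots,z_N(k),A_Kz_N(k)$ and these inputs satisfy (7b) by the properties of $\mathcal Z_F$. $\square$

### 4.1 Chance constraint satisfaction in closed loop

Let $\mathcal F$ be the set of even log-concave functions $f:\mathbb R^{n_x}\to(0,1]$. Each of them is continuous, since $-\log f$ is finite and convex. It also satisfies

$$f(\xi y)\ge f(y)^{\frac{1+\xi}2}f(-y)^{\frac{1-\xi}2}=f(y)\qquad\text{for all } y \text{ and all } \xi\in[0,1]. \tag{9}$$

This takes care of the factor $\xi$ in (8). The next lemma takes care of the linear dynamics.

**Lemma 3.** If $f\in\mathcal F$ and $C$ is a symmetric convex body, then

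$$g(x)=\frac1{|C|}\int_C f(A_Kx+w)\,dw$$

belongs to $\mathcal F$.

*Proof.* Clearly $0<g\le1$, and substituting $-w$ for $w$ shows that $g$ is even. The function $f(A_Kx+w)\mathbf 1_C(w)$ is log-concave in $(x,w)$, and we integrate out one coordinate of $w$ at a time. Thus, it suffices to show that $G(y)=\int_{\mathbb R}F(y,s)\,ds$ is log-concave whenever $F$ is log-concave, bounded, and zero for $s$ outside a bounded interval.

Let $y=(1-\lambda)y_0+\lambda y_1$ with $\lambda\in(0,1)$, where we may assume $G(y_0),G(y_1)>0$. Put $M_j=\sup_sF(y_j,s)$ and $M=M_0^{1-\lambda}M_1^\lambda$. For $t\in(0,1)$, the sets $I_j(t)=\{s\mid F(y_j,s)>tM_j\}$ are nonempty intervals. By log-concavity, $F(y,\cdot)>tM$ on the interval $(1-\lambda)I_0(t)+\lambda I_1(t)$, so

$$|\{s\mid F(y,s)>tM\}|\ge(1-\lambda)|I_0(t)|+\lambda|I_1(t)|.$$

Integrating over $t\in(0,1)$ and using the inequality of arithmetic and geometric means gives

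$$\frac{G(y)}M\ge(1-\lambda)\frac{G(y_0)}{M_0}+\lambda\frac{G(y_1)}{M_1}\ge\frac{G(y_0)^{1-\lambda}G(y_1)^\lambda}M.\qquad\square$$

We can now prove the main result.

**Theorem 4.** Let $\mathcal Q^w$ be central convex unimodal, let $\mathcal R$ be convex and symmetric, and let (7) be feasible at $k=0$. Then, conditioned on $e(k_0)=0$, the closed loop (1), (5), (7) satisfies

$$\mathbb P(e(k)\in\mathcal R)\ge\mathbb P(e_n(k_0)\in\mathcal R) \tag{10}$$

for all $k\ge k_0$ and $n\ge k-k_0$. The same holds conditioned on any past $w(0),\dots,w(k_0-1)$ with $e(k_0)=0$.

The choice $n=k$ is the inequality as printed in (Schlüter and Allgöwer, 2022, Thm. 4), while $n=k-k_0$ compares $e(k)$ with its own prediction.

*Proof.* Fix a past with $e(k_0)=0$, which leaves the distribution of the later disturbances unchanged. The right-hand side of (10) is the same for all such pasts, so the first statement follows from the second by averaging. Writing $e_n=e_n(k_0)$ and $w_n=w_n(k_0)$, we show by induction on $k$ that

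$$\mathbb E[f(e(k))]\ge\mathbb E[f(e_n)]\qquad\text{for all } f\in\mathcal F,\ n\ge k-k_0. \tag{11}$$

For $k=k_0$, this is (9) with $\xi=0$. Suppose (11) holds at $k$, take $f\in\mathcal F$ and $n\ge k-k_0$, and define

$$h(w)=\mathbb E[f(A_Ke(k)+w)]-\mathbb E[f(A_Ke_n+w)],\qquad w\in\mathbb R^{n_x}.$$

This function is bounded, and it is continuous by dominated convergence. By Fubini's theorem, its mean over a symmetric convex body is $\mathbb E[g(e(k))]-\mathbb E[g(e_n)]$ with $g\in\mathcal F$ from Lemma 3. This mean is nonnegative by (11). Therefore,

$$\mathbb E[f(e(k+1))]-\mathbb E[f(e_{n+1})]\ \ge\ \mathbb E[f(A_Ke(k)+w(k))]-\mathbb E[f(A_Ke_n+w_n)]\ =\int h\,d\mathcal Q^w\ \ge\ 0.$$

The three steps use (8) with (9), the independence of $w(k)$ from $e(k)$ and of $w_n$ from $e_n$, and (3), respectively. This proves (11).

To return to sets, let $D\subseteq\mathcal R$ be compact and nonempty. The convex hull $S$ of $D\cup(-D)$ is a compact convex symmetric subset of $\mathcal R$. Hence, the functions $\exp(-m\operatorname{dist}(\cdot,S))$ belong to $\mathcal F$ and decrease to $\mathbf 1_S$ as $m\to\infty$. Thus, (11) gives

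$$\mathbb P(e(k)\in\mathcal R)\ge\mathbb P(e(k)\in S)\ge\mathbb P(e_n\in S)\ge\mathbb P(e_n\in D).$$

Since every distribution on $\mathbb R^{n_x}$ is inner regular, the supremum over $D$ yields (10). $\square$

**Corollary 5.** Let $\mathcal Q^w$ be central convex unimodal and let (7), with the tightening from Sec. 3.1, be feasible at $k=0$. Then the closed loop satisfies (2) for all $k\ge k_0$, conditioned on any past with $e(k_0)=0$. In particular, this applies to $k_0=0$ and whenever $\xi(k_0)=0$.

*Proof.* Applying Thm. 4 to $\mathcal R_x$ and to $\{e\mid Ke\in\mathcal R_u\}$ gives $\mathbb P(e(k)\in\mathcal R_x)\ge p_x$ and $\mathbb P(Ke(k)\in\mathcal R_u)\ge p_u$. By Lemma 2, we always have $z_0(k)\in\mathcal Z$ and $v_0(k)\in\mathcal V$. By (5) and (6), the two events therefore imply $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$, respectively. $\square$

### 4.2 Containment of error trajectories

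The guarantees above concern one time instant. Since $\mathcal F$ is closed under products, the same induction covers several instants at once. This extension is not needed for Thm. 4.

**Theorem 6.** Let $\mathcal Q^w$ be central convex unimodal, let $\mathcal R_1,\dots,\mathcal R_T$ be convex and symmetric, and let (7) be feasible at $k=0$. Then, with the conditioning of Thm. 4,

$$\mathbb P\big(e(k_0+i)\in\mathcal R_i\ \ \forall\,1\le i\le T\big)\ge\mathbb P\big(e_i(k_0)\in\mathcal R_i\ \ \forall\,1\le i\le T\big). \tag{12}$$

*Proof.* Fix the past as before. For $f_0,\dots,f_T\in\mathcal F$, put

$$\Pi_T=\prod_{i=0}^Tf_i(e(k_0+i)),\qquad\bar\Pi_T=\prod_{i=0}^Tf_i(e_i).$$

We claim that $\mathbb E[\Pi_T]\ge\mathbb E[\bar\Pi_T]$ for every such choice, which holds with equality for $T=0$. Assuming the claim for $T$, take $f_{T+1}\in\mathcal F$ and consider the bounded continuous function

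$$h(w)=\mathbb E\big[\Pi_T\,f_{T+1}(A_Ke(k_0+T)+w)\big]-\mathbb E\big[\bar\Pi_T\,f_{T+1}(A_Ke_T+w)\big].$$

Its mean over a symmetric convex body is $\mathbb E[\Pi_T]-\mathbb E[\bar\Pi_T]$ with $f_T$ replaced by $f_Tg\in\mathcal F$, where $g$ is obtained from $f_{T+1}$ by Lemma 3. Hence, this mean is nonnegative. As $\Pi_T\ge0$, the same three steps as before give $\mathbb E[\Pi_{T+1}]-\mathbb E[\bar\Pi_{T+1}]\ge\int h\,d\mathcal Q^w\ge0$.

Now let $D\subseteq\mathcal R_1\times\dots\times\mathcal R_T$ be compact and nonempty with projections $D_i$, and let $S_i\subseteq\mathcal R_i$ be the convex hull of $D_i\cup(-D_i)$. Choose $f_0=1$ and $f_i=\exp(-m\operatorname{dist}(\cdot,S_i))$, and let $m\to\infty$. This bounds the left-hand side of (12) from below by $\mathbb P((e_1,\dots,e_T)\in D)$. The supremum over $D$ gives (12). $\square$

## 5. DISCUSSION

*What is removed:* For $k_0=0$, the earlier proofs pass through the predictions $e_i(k-i)$, $i=0,\dots,k$. Each is split into a past part and a weighted sum of $i$ future disturbances. Closure under linear maps and under convolution shows that this sum is central convex unimodal, a third theorem makes it monotone unimodal, and a lemma extends this property to random shifts (Köhler and Zeilinger, 2022, Prop. 1 and Lemma 1). Once these facts are granted, the remaining telescoping argument is short as well. The saving here is that none of them is required. No sum of disturbances is ever analyzed, and the assumption on $\mathcal Q^w$ enters only through (3).

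*What remains:* The geometric content that Anderson's theorem supplies in the earlier proofs now sits in Lemma 3. It is needed for one convex body and one time step only, and its proof is included. Apart from that lemma, we use basic facts on integration and convexity.

*Dependence of $\xi$ on the disturbance:* The two earlier proofs for the interpolated initial state apply a lemma stated for a deterministic factor to the random factor chosen by the optimizer. Justifying this takes an additional conditioning on the past. In contrast, (9) holds for every realization. Likewise, we need no symmetry or unimodality of the closed-loop error itself. Such a property is invoked in the proof of Schlüter and Allgöwer (2022), but it need not hold when the optimizer treats $w$ and $-w$ differently.

## 6. CONCLUSION

For linear systems with i.i.d. central convex unimodal disturbances and convex symmetric PRS, we have reproved closed-loop chance constraint satisfaction for SMPC with an interpolated initial state. The proof rests on two properties of even log-concave functions: they do not decrease when their argument is shrunk towards the origin, and they remain even and log-concave when averaged over a symmetric convex body. The same two properties extend the comparison to finite error trajectories.
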